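# THE OPTIMAL EXPONENT FOR DETERMINISTIC LEARNING OF NASH EQUILIBRIA IN RANK-$k$ GAMES WITH KNOWN SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank of a bimatrix game $(A,B)$ is the rank of $A+B$. Patris & Panageas (2024) showed that players who know $A+B$ and observe their payoff vectors can learn an $\epsilon$-approximate Nash equilibrium of a rank-1 game in $\tilde O(\epsilon^{-2})$ rounds. They asked for a matching lower bound, and whether their approach extends to rank 2.

We determine the optimal exponent of $1/\epsilon$ in this setting for deterministic algorithms, bounded payoffs and every fixed rank $k\ge1$, allowing polylogarithmic dependence on the number of actions. The exponent is $(3k+1)/6$. Our main contribution is a lower bound of $\epsilon^{-(3k+1)/6+o(1)}$ rounds for $k\ge2$, on games of size $\mathrm{poly}(1/\epsilon)$. Hence no deterministic algorithm attains the $\tilde O(1/\epsilon)$ rate of optimistic methods at rank 2, and a deterministic $\tilde O(\epsilon^{-2})$ guarantee is possible exactly up to rank 3.

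## 1 INTRODUCTION

In the standard model of learning in games, the players repeatedly choose mixed strategies and observe the expected payoff of each of their actions. For zero-sum games, the number of rounds needed to find an $\epsilon$-approximate Nash equilibrium (NE) is now understood. Optimistic mirror descent uses $\tilde O(1/\epsilon)$ rounds (Rakhlin & Sridharan, 2013). Karmarkar et al. (2026) reduced this to $\tilde O(\epsilon^{-2/3})$, matching the deterministic lower bound of Kornowski & Shamir (2026).

Kannan & Theobald (2010) measured the distance of a game from zero-sum by the rank of $A+B$, and gave an approximation scheme for explicitly given games of fixed rank. Exact equilibria can be computed in polynomial time at rank 1 (Adsul et al., 2021) and are PPAD-hard at rank 3 (Mehta, 2018). These results do not determine a learning rate.

Patris & Panageas (2024) obtained such a rate for rank 1. Given the factorization $A+B=ab^\top$, they run a binary search over a family of zero-sum games and finish in $\tilde O(\epsilon^{-2})$ rounds. They left open both a lower bound and the extension to rank 2. We address the two problems together:

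> *When $A+B$ is known, how many rounds does each unit of rank cost?*

**Our contributions and Technical Overview** For deterministic algorithms and fixed $k$, each unit of rank after the first costs a factor $\epsilon^{-1/2+o(1)}$ (Theorem 3.9).

| Rank of the known matrix $A+B$ | 1 | 2 | 3 | 4 | $k$ |
|---|---|---|---|---|---|
| Optimal deterministic exponent of $1/\epsilon$ | $2/3$ | $7/6$ | $5/3$ | $13/6$ | $\frac23+\frac{k-1}2$ |

At rank 1, the upper bound combines binary search with the solver of Karmarkar et al. (2026), and the lower bound is the known one for zero-sum games. For $k\ge2$ we solve $O(\epsilon^{-(k-1)/2})$ parameterized zero-sum games, each from scratch. The lower bound shows that no deterministic method improves on this by a polynomial factor, however it shares work between the games.

The closest earlier lower bounds concern the two factors separately. Hirsch et al. (1989) and Chen & Deng (2008) bound the number of evaluations needed to find a Brouwer fixed point. Kornowski & Shamir (2026) bound the cost of one zero-sum game. The difficulty is to multiply these bounds, because one mixed strategy can probe many zero-sum games at once.

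Our main tool, Lemma 3.7, hides a set of forbidden actions in a single zero-sum game. It answers $T$ rounds while reading only about $T\epsilon^{2/3}$ bits of that set. It is a simulation theorem in the spirit of Raz & McKenzie (1999), whose method Roughgarden & Weinstein (2016) applied to fixed points in the communication model.

## 2 PRELIMINARIES

### 2.1 NOTATION AND DEFINITIONS

**Notation** We write $\Delta_n$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, $\max(v)$ for the largest entry of a vector $v$, and $\odot$ for the entrywise product. The indicator vector of a set $I$ is $\mathbb 1_I$. Constants may depend on $k$. The notation $\tilde O$ hides factors polylogarithmic in the dimensions and the inverse accuracy.

**Definition 2.1** ($\epsilon$-NE). Let $A,B\in[-1,1]^{n\times m}$. A pair $(x,y)\in\Delta_n\times\Delta_m$ is an $\epsilon$-NE if both regrets, $\max(Ay)-x^\top Ay$ and $\max(B^\top x)-x^\top By$, are at most $\epsilon$.

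**Definition 2.2** (Learning with known sum). An algorithm is given $\epsilon$ and $C=A+B$. In each round it chooses $(x,y)\in\Delta_n\times\Delta_m$ and observes $Ay$ and $B^\top x$. It finally outputs a pair of strategies, which it need not have played. Only rounds are counted.

The algorithm sees the feedback of both players, so it also learns $A^\top x=C^\top x-B^\top x$. Lower bounds in this model apply in particular to decentralized dynamics, such as those of Patris & Panageas (2024).

### 2.2 RANK-$k$ GAMES

We call $(A,B)$ a *rank-$k$ game* if $C$ has rank at most $k$. Choose a maximum-volume basis among the rows of $C$. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$. After padding with zeros,
$$C=UV^\top,\qquad U\in[-1,1]^{n\times k},\quad V\in[-2,2]^{m\times k}.$$

**Parameterized zero-sum games** Following Adsul et al. (2021), associate with $\lambda\in\mathbb R^k$ the zero-sum game $A-\mathbb 1\lambda^\top V^\top$. Its duality gap is
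$$\mathrm{Gap}_\lambda(x,y)=\max(Ay)+\max(V\lambda-A^\top x)-\langle\lambda,V^\top y\rangle\ \ge 0. \tag{1}$$

**Remark 2.3.** If $U^\top x=\lambda$, then $V\lambda-A^\top x=B^\top x$ and $\langle\lambda,V^\top y\rangle=x^\top Cy$. In that case (1) is the sum of the two regrets in $(A,B)$.

### 2.3 BASIC BACKGROUND ON MATRIX GAMES AND DEGREE

**Theorem 2.4** (Karmarkar et al., 2026, Theorem 1.1). *There is a deterministic algorithm that, for any zero-sum game $M\in[-1,1]^{n\times m}$, finds strategies with duality gap at most $\epsilon$ using $\tilde O(\epsilon^{-2/3})$ queries $(x,y)\mapsto(My,M^\top x)$.*

Kornowski & Shamir (2026) show that deterministic algorithms need $\tilde\Omega(\epsilon^{-2/3})$ such queries. Wu & Fang (2026) give a randomized counterpart.

We also use standard facts about degree (Hatcher, 2002). A continuous map from the boundary of a $k$-dimensional box to $\mathbb R^k\setminus\{0\}$ has an integer degree. It extends to the box without zeros if and only if this degree is $0$. Degrees add when the box is cut in two along a hyperplane on which the map has no zero.

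## 3 THE COST OF LEARNING NASH EQUILIBRIA IN RANK-$k$ GAMES

We first describe one obstacle to each bound, and then state the steps that overcome them. Complete proofs are in Appendices A and B.

### 3.1 TECHNICAL CHALLENGES

Remark 2.3 suggests solving the parameterized games on a grid and interpolating. On a grid in $\lambda$, the resulting error can be linear in the mesh.

**Example 3.1.** Let $A=\left[\begin{smallmatrix}2h&0\\0&0\end{smallmatrix}\right]$ and $U=V=(1,-1)^\top$. The pure profile $(e_1,e_1)$ solves the parameterized game at $\lambda=h$, and $(e_2,e_2)$ solves it at $\lambda=-h$. Their average satisfies $U^\top x=0$, which is the average parameter. Yet the row player has regret $h/2$.

For the lower bound, one would like to hide each value of a Brouwer function behind its own hard zero-sum game. The obvious way of doing so fails.

**Example 3.2.** Let $M=\mathrm{diag}(M_1,\dots,M_r)$. The answer to the query $y=\frac1r(y_1,\dots,y_r)$ contains every product $M_iy_i$, and the same holds for $M^\top$. So all $r$ games can be solved in $\tilde O(\epsilon^{-2/3})$ rounds in total.

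### 3.2 MAIN RESULTS

**The algorithm** We place the grid on $z=\lambda+V^\top y$, which is Minty's (1962) parameterization of a monotone relation. The interpolation error then becomes quadratic in the mesh, as in the grid method of Vavasis (1992) for quadratic programs.

**Lemma 3.3.** *Let $h\le1$ be a power of two and $z\in[-4,4]^k$. In $\tilde O(h^{-4/3})$ rounds one can deterministically compute $(x,y,\lambda)$ with*
$$\mathrm{Gap}_\lambda(x,y)\le2kh^2\quad\text{and}\quad\|\lambda+V^\top y-z\|\le2\sqrt k\,h. \tag{2}$$

**Lemma 3.4.** *Suppose triples $(x^l,y^l,\lambda^l)$ satisfy (2) at vertices $z^l$ of a cube of side $h$. If a convex combination $(\bar x,\bar y,\bar\lambda)$ of them satisfies $U^\top\bar x=\bar\lambda$, then $(\bar x,\bar y)$ is a $5kh^2$-NE.*

A divide-and-conquer search, like that of Chen & Deng (2008), finds such a combination after visiting $O(h^{-(k-1)}+\log(1/h))$ grid points.

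**A hidden path** For the lower bound, let $k,N\ge2$ and divide $Q=[0,N]^k$ into closed unit cubes, called *tiles*. A *path* $\Gamma$ is a sequence of distinct tiles that starts at $c_0=[0,1]^k$ and in which consecutive tiles share a facet. The *state* of a tile records its predecessor and its successor on $\Gamma$, either of which may be absent. A tile has at most $(2k+1)^2$ possible states.

The next two lemmas are versions of the separator adversary of Llewellyn et al. (1989) and the path embedding of Hirsch et al. (1989). We prove them in the form we need.

**Lemma 3.5.** *An adversary can answer any adaptive sequence of fewer than $N^{k-1}/(2k)$ state queries so that two paths with different last tiles are consistent with all answers.*

**Lemma 3.6.** *There are $\rho>0$ and a nondecreasing modulus of continuity $\omega$, depending only on $k$, with the following property. Each path $\Gamma$ has a field $F_\Gamma:Q\to\mathbb R^k$ with modulus $\omega$ such that:*

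1. *$\|F_\Gamma(w)\|\le1$ and $w+F_\Gamma(w)\in Q$ for all $w\in Q$;*
2. *the restriction of $F_\Gamma$ to a tile depends only on the tile and its state;*
3. *$\|F_\Gamma\|\ge\rho$ on every tile other than the last tile of $\Gamma$.*

**Making each bit expensive** Let $\mathcal G$ be a set of $G\ge16$ *labels*. We consider matrices whose columns are indexed by $\mathcal G\times[m_0]$. *Block* $g$ is the set $\{g\}\times[m_0]$, and $y(g)$ is the mass that $y$ places on it.

**Lemma 3.7** (Simulation). *Let $T,L\ge1$ be integers, $\kappa\in(0,1]$ and $\gamma=L^{-3/2}/20$. There are $n_0,m_0\le\mathrm{poly}(G,T,L,1/\kappa)$ and an adversary that answers $T$ adaptive queries $(x,y)\mapsto(My,M^\top x)$ while making at most*
$$\frac{T}{\kappa^2L}\exp\!\Big(O\big(\sqrt{\log G\,\log\log G}\big)\Big) \tag{3}$$
*membership queries to an unknown set $S\subseteq\mathcal G$. For every $S$ consistent with the membership answers, some $M\in[-1,1]^{[n_0]\times(\mathcal G\times[m_0])}$ agrees with all $T$ answers and satisfies:*

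*(a) for each $g\in S$, some distribution $p_g$ on block $g$ has $\max(Mp_g)\le\kappa\gamma$;*

*(b) for each $g\notin S$, every distribution $y$ has $\max(My)\ge\gamma\,(y(g)-\kappa)$.*

*Sketch Proof.* Each label has a chain of $L$ vectors, released one at a time as in Kornowski & Shamir (2026). Its membership is read only when the chain runs out. Labels are kept in groups, and a label demands a new vector only when its leverage in the span of the recent queries is large. One query adds at most $1$ to the total leverage of a group, so few chains advance on average. This delay creates cross terms between labels, which we control with additional rows. $\square$

**The hard games** Take constants $h,\kappa\in(0,1]$ with $1/h$ an integer, and let $Z=Q\cap h\mathbb Z^k$. Assign to each $w\in Z$ a tile $c(w)$ containing it.

A label is a pair $g=(w,\theta)$, where $w\in Z$ and $\theta$ is a state that $c(w)$ has for some path. Put $w_g=w$ and $v_g=w+F_\Gamma(w)$ for any such path $\Gamma$. This is well defined by Lemma 3.6. Let $S_\Gamma$ be the set of labels whose state is correct for $\Gamma$.

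The row player chooses $(u,i)\in Z\times[n_0]$. The column player chooses a column $j$, lying in some block $g$. With $\alpha=1/(3kN^2)$ and $\sigma=\alpha h^2/(\kappa\gamma)$, the payoffs are
$$\begin{aligned}A_{(u,i),j}&=\alpha\big(\langle u,v_g\rangle-\tfrac12\|u\|^2+\tfrac12\|w_g\|^2\big)+\sigma M_{ij},\\ B_{(u,i),j}&=\alpha\big(\langle u,w_g\rangle+\tfrac12\|u\|^2-\tfrac12\|w_g\|^2\big)-\sigma M_{ij}.\end{aligned} \tag{4}$$

The terms multiplied by $\alpha$ form an imitation game (McLennan & Tourky, 2005; Babichenko, 2016), and $M$ penalizes incorrect labels. The payoffs lie in $[-1,1]$ when $\sigma\le1/2$. Their sum, $\alpha\langle u,v_g+w_g\rangle$, has rank at most $k$ and depends on neither $M$ nor $\Gamma$.

**Lemma 3.8.** *There are $h,\kappa$, depending only on $k$, for which the following holds. Suppose $M$ satisfies (a) and (b) for $S=S_\Gamma$. Then, in every $\alpha h^2$-NE of (4), the mean of $u$ lies in the last tile of $\Gamma$ and in no other tile.*

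These lemmas combine into our main theorem.

**Theorem 3.9** (Main Result). *Fix $k\ge1$ and consider learning with known sum and payoffs in $[-1,1]$.*

1. *A deterministic algorithm finds an $\epsilon$-NE of every rank-$k$ game in $\tilde O(\epsilon^{-(3k+1)/6})$ rounds.*
2. *Let $k\ge2$ and let $\epsilon$ be sufficiently small. There are $n,m\le\mathrm{poly}(1/\epsilon)$ and an $n\times m$ matrix $C$ of rank at most $k$ such that every deterministic algorithm that finds an $\epsilon$-NE of all games with $A+B=C$ needs, in the worst case, at least*
$$\epsilon^{-(3k+1)/6}\exp\!\Big(-O\big(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\big)\Big)$$
*rounds.*

## 4 CONCLUSION

For deterministic algorithms that know $A+B$, searching over parameterized zero-sum games achieves the optimal exponent at every fixed rank. Rank 1 has the same exponent as zero-sum games, and rank 2 is polynomially harder.

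Two questions remain. Our adversary depends on the queries actually played, so the lower bound does not cover randomized algorithms. Also, the two bounds differ by a subpolynomial factor, and we do not know whether it can be made polylogarithmic.

## REFERENCES

B. Adsul, J. Garg, R. Mehta, M. Sohoni, and B. von Stengel. Fast algorithms for rank-1 bimatrix games. *Operations Research*, 69(2), 2021.

Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, 55(3), 2008.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.

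R. Kannan and T. Theobald. Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory*, 42, 2010.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version, 2026.

D. C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics*, 23(2), 1989.

A. McLennan and R. Tourky. From imitation games to Kakutani. Manuscript, 2005.

R. Mehta. Constant rank two-player games are PPAD-hard. *SIAM Journal on Computing*, 47(5), 2018.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

N. Patris and I. Panageas. Learning Nash equilibria in rank-1 games. In *ICLR*, 2024.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.

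R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19(3), 1999.

T. Roughgarden and O. Weinstein. On the communication complexity of approximate fixed points. In *FOCS*, 2016.

S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

## A APPENDIX

### A.1 PROOF OF LEMMA 3.3

Consider the zero-sum game with rows $(i,\lambda')$, where $\lambda'\in[-6,6]^k\cap h\mathbb Z^k$, and entries
$$A_{ij}+\langle\lambda',z\rangle-(V\lambda')_j-\tfrac12\|\lambda'\|^2 .$$
Its entries are $O(1)$, and a query to it costs one round. By Theorem 2.4 we can solve it to gap $h^2$ in $\tilde O(h^{-4/3})$ rounds. Let $y$ be the column strategy, $x$ the marginal of $i$, and $\lambda$ the mean of $\lambda'$. Put $\mu=V^\top y$.

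The point $z-\mu\in[-6,6]^k$ is within $\sqrt k\,h/2$ of the grid. So the best row earns at least
$$\max(Ay)+\tfrac12\|z-\mu\|^2-kh^2/8 .$$
By Jensen's inequality, the best column concedes at most
$$-\max(V\lambda-A^\top x)+\langle\lambda,z\rangle-\tfrac12\|\lambda\|^2 .$$
Subtracting gives
$$\mathrm{Gap}_\lambda(x,y)+\tfrac12\|z-\mu-\lambda\|^2\le h^2+kh^2/8\le2kh^2.$$
Both terms on the left are nonnegative, which proves (2). $\square$

### A.2 PROOF OF LEMMA 3.4

Let $p_l$ be the weights, $\mu^l=V^\top y^l$ and $\bar\mu=V^\top\bar y$. By convexity of the two maxima in (1),
$$\mathrm{Gap}_{\bar\lambda}(\bar x,\bar y)\le2kh^2+\sum_lp_l\langle\lambda^l-\bar\lambda,\mu^l-\bar\mu\rangle\le2kh^2+\frac14\sum_lp_l\|\lambda^l+\mu^l-\bar\lambda-\bar\mu\|^2 .$$
All points $\lambda^l+\mu^l$ lie within $3\sqrt k\,h$ of $z^1$, so their variance is at most $9kh^2$. The gap is therefore at most $5kh^2$, and Remark 2.3 applies. $\square$

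### A.3 PROOF OF LEMMA 3.5

First we show that deleting fewer than $N^{k-1}/(2k)$ tiles leaves a *giant* component, meaning one that contains more than half of all tiles. Join two independent uniform tiles by correcting their coordinates in order. This route meets a given tile with probability at most $k/N^{k-1}$, so it avoids all deleted tiles with probability greater than $1/2$. The probability that the two tiles lie in a common component is at most the relative size of the largest component. This proves the claim.

The adversary maintains the giant component $Y$ of the unqueried tiles, and a path $\Gamma$ that meets $Y$ exactly in its last tile. Initially $\Gamma=(c_0)$.

A new query leaves a giant component $Y'\subseteq Y$. The adversary extends $\Gamma$ by a shortest route inside $Y$ to $Y'$, possibly of length zero. It then answers according to the extended path and replaces $Y$ by $Y'$. The invariant is preserved.

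Later extensions use only edges inside $Y'$, so they do not change the state of any queried tile. At the end, $\Gamma$ can be extended to any tile of $Y$, and $Y$ has at least two tiles. $\square$

### A.4 PROOF OF LEMMA 3.6

Start with the field $F^0(w)_i=\max\{\frac12-w_i,-\frac12\}$. It vanishes only at the center of $c_0$. Its degree is $s=(-1)^k$ on the boundary of $c_0$, and $0$ on the boundary of every other tile. Its $i$-th coordinate is $\frac12$ where $w_i=0$, and $-\frac12$ where $w_i=N$.

Whenever $\Gamma$ steps from $c$ to $c'$, modify $F^0$ on their common facet. Keep it continuous, free of zeros and unchanged on the relative boundary of the facet, and make the degree on $\partial c$ change by $-s$. This is possible because $k\ge2$: make the field constant on a small disc by a homotopy, and insert there a generator of $\pi_{k-1}(\mathbb R^k\setminus\{0\})\cong\mathbb Z$. The two tiles orient the facet oppositely, so the degree on $\partial c'$ changes by $+s$. Changes on different facets add.

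Now every tile except the last has boundary degree $0$. Extend the field to each such tile without zeros, and to the last tile in any continuous way.

Up to translation, $F^0$ has only $2^k$ restrictions to tiles. Make identical choices on facets and tiles whose data are translates of each other. Then property 2 holds, and all restrictions to tiles come from a finite list that depends only on $k$. Compactness gives a common upper bound, a common modulus of continuity, and a common positive lower bound on the tiles other than the last.

The field still equals $F^0$ on $\partial Q$. So there is $r_0>0$, depending only on $k$, such that its $i$-th coordinate is positive where $w_i\le r_0$ and negative where $w_i\ge N-r_0$. Scale all the fields by one constant so that their norms are at most $\min\{1,r_0\}$. This gives property 1 and preserves the others. $\square$

### A.5 PROOF OF LEMMA 3.8

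Choose $h$, and then $\kappa$, so that
$$2\sqrt{6k}\,h+\omega(\sqrt h)+14kh<\rho,\qquad 3k\kappa\,(2k+1)^2(3/h)^k\le h. \tag{5}$$

Fix an $\alpha h^2$-NE. Let $\xi$ be the marginal of $i$ and $y$ the column strategy. Let $\bar u,\bar v,\bar w\in Q$ be the means of $u,v_g,w_g$, and put $p=\max_{g\notin S_\Gamma}y(g)$.

The row player can switch to the grid point nearest $\bar v$ together with a row that maximizes $My$. This gains at least
$$\alpha\big(\tfrac12\mathbb E\|u-\bar v\|^2-kh^2/8\big)+\sigma\big(\max(My)-\xi^\top My\big).$$
The column player can switch to $p_{g'}$, where $g'$ is the correct label at the grid point nearest $\bar u$. By (a), this gains at least
$$\alpha\big(\tfrac12\mathbb E\|w_g-\bar u\|^2-kh^2/8\big)+\sigma\big(\xi^\top My-\kappa\gamma\big).$$

The two gains sum to at most $2\alpha h^2$. Using (b) and $\sigma\kappa\gamma=\alpha h^2$, we get
$$\tfrac12\mathbb E\|u-\bar v\|^2+\tfrac12\mathbb E\|w_g-\bar u\|^2+h^2p/\kappa\le(4+k/4)h^2\le3kh^2 .$$
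Hence
$$\|\bar v-\bar w\|\le2\sqrt{6k}\,h,\qquad p\le3k\kappa,\qquad \Pr\big[\|w_g-\bar u\|>\sqrt h\big]\le6kh.$$

At most $(2k+1)^2(3/h)^k$ labels have $w_g$ within $\sqrt h$ of $\bar u$. By (5), the incorrect ones among them have total mass at most $h$. So, with probability at least $1-7kh$, the label is correct and $\|w_g-\bar u\|\le\sqrt h$.

On that event, $v_g-w_g$ is within $\omega(\sqrt h)$ of $F_\Gamma(\bar u)$. Otherwise it is within $2$. Taking expectations,
$$\|F_\Gamma(\bar u)\|\le\|\bar v-\bar w\|+\omega(\sqrt h)+14kh<\rho .$$
Property 3 of Lemma 3.6 completes the proof. $\square$

### A.6 PROOF OF MAIN RESULT

*Upper bound.* Assume $\epsilon\le1$, and let $h$ be the largest power of two with $5kh^2\le\epsilon$. At each $z\in[-4,4]^k\cap h\mathbb Z^k$ define $\Phi(z)=U^\top x-\lambda$, using the triple of Lemma 3.3. Extend $\Phi$ linearly over the standard triangulation of the grid cells. By Lemma 3.4, any zero of $\Phi$ gives an $\epsilon$-NE.

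At a grid point, $\Phi(z)$ is within $2\sqrt k\,h<1$ of $U^\top x+V^\top y-z$, and $U^\top x+V^\top y\in[-3,3]^k$. So $\Phi_i<0$ on the face $z_i=4$, and $\Phi_i>0$ on the face $z_i=-4$. The linear homotopy to $-z$ shows that the boundary degree is $(-1)^k$.

Evaluate $\Phi$ at the grid points on the boundary. Then repeatedly halve the longest side of the current box and evaluate $\Phi$ on the cut. Either the cut contains a zero, or one half has nonzero degree and becomes the current box. If we reach a single cell, it contains a zero and all its vertices have been evaluated.

There are $k$ cuts at each scale, so we use $O(h^{-(k-1)}+\log(1/h))$ evaluations. Each costs $\tilde O(h^{-4/3})$ rounds, and $h=\Theta(\sqrt\epsilon)$.

*Lower bound.* Take $h,\kappa$ from Lemma 3.8 and set
$$N=\big\lfloor h/\sqrt{3k\epsilon}\big\rfloor=\Theta(\epsilon^{-1/2}),\qquad L=\big\lfloor(\kappa/(40\alpha h^2))^{2/3}\big\rfloor=\Theta(\epsilon^{-2/3}).$$
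Then $\epsilon\le\alpha h^2$, $\sigma\le1/2$ and $G=\Theta(N^k)$.

Let $T$ be the largest integer for which (3) is less than $N^{k-1}/(2k)$. Since $N^{k-1}L=\Theta(\epsilon^{-(3k+1)/6})$, this $T$ is as large as the theorem claims. These parameters fix the dimensions of (4), which are polynomial in $1/\epsilon$, and its sum $C$.

Run any deterministic $T$-round algorithm on (4). Each round is answered by one query to $M$, which we pass to the adversary of Lemma 3.7. Each of its membership queries is answered by one state query, which we pass to the adversary of Lemma 3.5.

When the algorithm stops, two paths with different last tiles remain consistent. Lemma 3.7 gives a matrix $M$ for each of them, and both matrices agree with the transcript. The algorithm therefore has the same output on the two games. By Lemma 3.8, this output is not an $\epsilon$-NE of both. $\square$

## B THE SIMULATION LEMMA

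The queries are $(x^t,y^t)$ for $t=1,\dots,T$. The adversary acts at time $0$, at each time $t$ after seeing query $t$ and before answering it, and at a final time $T+1$, when all of $S$ is available. Set
$$\delta=\frac1{2\sqrt L},\qquad m_0=11(T+L+1),\qquad R=\exp\sqrt{\ln G\,\ln\ln G},$$
$$D=\lfloor\log_RG\rfloor,\qquad\ell=1+\log_{3/2}G,\qquad W=(\ell+1)^{D+1},\qquad\eta=\frac\kappa{4W}.$$

### B.1 MARKERS

At certain times the adversary *touches* a label. Every label is touched at times $0$ and $T+1$, and Section B.2 specifies the other touches.

When $g$ is touched at time $t$, it receives a *marker* $f_g^t$. This is a vector indexed by the columns. It is supported on block $g$, has entries in $[-1,1]$, and is orthogonal to every query $y^r$ with $r\le t$. For a set $H$ of labels touched at time $t$, write $f^t_H=\sum_{g\in H}f^t_g$.

The marker $f_g^0$ equals $\delta$ on all of block $g$. This marker, and those from the first $L-1$ touches of $g$ at times $1,\dots,T$, are called *active*. All later markers of $g$ are zero, including the one at time $T+1$. The adversary makes a membership query for $g$ when $g$ first receives a zero marker, if this happens by time $T$.

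**Lemma B.1.** *The active markers can be chosen online so that each label $g$ has a distribution $p_g$ on its block with $\langle f,p_g\rangle=\delta$ for all its active markers $f$.*

*Proof.* Work inside block $g$. Maintain a distribution $p$, initially uniform, that has inner product $\delta$ with all markers so far. We also maintain that $\|p\|^2\le(1+1/L)^j/m_0\le e/m_0$ after $j$ updates.

Require the next marker $f$ to be orthogonal to the queries so far, to $p\odot p$, and to $p\odot f'$ for each earlier marker $f'$. The case $f'=f_g^0$ gives $\langle f,p\rangle=0$. These are at most $T+L+1$ homogeneous equations. Take $f$ to be a vertex of their solution set in $[-1,1]^{m_0}$.

All but at most $T+L+1$ entries of $f$ are $\pm1$. By Cauchy–Schwarz, the other entries have $p$-mass at most $\sqrt{e/11}<1/2$. So $\tau=\sum_jp_jf_j^2\ge1/2$. Put
$$p'=p\odot(\mathbb 1+\delta f/\tau).$$
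Since $\delta/\tau\le L^{-1/2}$, this vector is nonnegative. The orthogonality conditions show that it sums to $1$, that earlier inner products are unchanged, and that $\langle f,p'\rangle=\delta$. They also give $\|p'\|^2\le(1+1/L)\|p\|^2$. Let $p_g$ be the final $p$. $\square$

### B.2 GROUPS AND EPOCHS

The adversary maintains a rooted tree of *groups* of labels. The root is $\mathcal G$, and the children of a group are disjoint subsets of it. The *residents* of a group are its members that lie in no child.

The lifetime of a group is divided into consecutive *epochs*. We write $E=(H,a,b)$ for an epoch of $H$ that starts at time $a$ and ends at time $b$. At time $0$ the root has no children and starts its first epoch. Deleting a group ends its epoch, and all remaining epochs end at time $T+1$.

Let $P^{E,t}$ be the orthogonal projection of $\mathbb R^H$ onto the span of the vectors
$$\big(\langle f_g^a,y^r\rangle\big)_{g\in H},\qquad r\le t. \tag{6}$$
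These vectors vanish for $r\le a$, so $\operatorname{tr}P^{E,t}\le t-a$.

At each time $t\in[T]$ the adversary visits the root. A *visit* to a group $H$ with current epoch $E$ proceeds as follows.

1. Let $X$ be the set of residents $g$ with $P^{E,t}_{gg}>\eta^2$. These labels *exit*.
2. If more than $|H|/R$ labels have now exited during $E$, delete all descendants of $H$, end $E$, start a new epoch of $H$, and finish the visit.
3. Otherwise, if $X\ne\emptyset$, set $K=X$. While some child $K'$ has $|K'|\le2|K|$, delete $K'$ and its descendants and add its members to $K$. Then make $K$ a child of $H$ and start its first epoch.
4. Visit each surviving child that was created before time $t$.

The labels touched at time $t$ are the members of the groups that start an epoch at time $t$. The merging rule in step 3 is a form of the logarithmic method of Bentley & Saxe (1980).

**Lemma B.2.** *The construction has the following properties.*

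1. *All members of a group are touched whenever one of its epochs starts or ends. Each touch before time $T+1$ starts exactly one epoch containing the label.*
2. *Let $E=(H,a,b)$ and $g\in H$, and let $t$ be the first time after $a$ at which $g$ is touched. Then row $g$ of $P^{E,t-1}$ has norm at most $\eta$.*
3. *The tree has depth at most $D$ and at most $W$ groups at any time. During one epoch of $H$, a label belongs to at most $\ell$ children of $H$.*
4. *There are at most $(R+\ell)WT/\eta^2$ touches at times $1,\dots,T$.*

*Proof.* (1) A deleted group is contained in a group that starts an epoch at the same time. The groups that start epochs at time $t$ are leaves of the updated tree, so they are disjoint.

(2) The label $g$ is still a resident of $H$ after time $t-1$, so $P^{E,t-1}_{gg}\le\eta^2$. For an orthogonal projection, this entry is the squared norm of row $g$.

(3) A child of $H$ has size at most $|H|/R$, which bounds the depth. Each child is more than twice as large as the next younger one. So a group has at most $\ell$ children at a time, and there are at most $\sum_{d\le D}\ell^d\le W$ groups. When a child $K'$ is absorbed, its members move to a child of size at least $\frac32|K'|$. This gives the last claim.

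(4) The diagonal entries of $P^{E,t}$ are nondecreasing in $t$, and a label exits at most once per epoch. So the epoch $(H,a,b)$ has at most $(\min\{b,T\}-a)/\eta^2$ exits. By (3), there are at most $WT/\eta^2$ exits in total. Each exit accounts for at most $R$ touches in step 2 and at most $\ell$ touches in step 3. $\square$

### B.3 TESTS

A *test* is a list of at most four vectors, each attached to a time. Every epoch $E=(H,a,b)$ has tests of three kinds.

**(T1)** Take the rows of the smallest Sylvester–Hadamard matrix of order at least $|H|$, restricted to $|H|$ coordinates, together with their negatives. For each such $\chi\in\{\pm1\}^H$ there is a test
$$-\sum_{g\in H}\frac{1+\chi_g}2f_g^a\ \ (\text{time }a),\qquad\sum_{g\in H}\frac{1+\chi_g}2f_g^b\ \ (\text{time }b).$$
This family contains $\chi=\mathbb 1$. The mean of $\langle\chi,\pi\rangle^2$ over it is $\|\pi\|^2$ for every $\pi\in\mathbb R^H$.

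**(T2)** Let $K$ be a child of $H$ created during $E$, at time $a'$. For each time $b'$ at which an epoch of $K$ ends, there is a test
$$-f_H^a,\qquad f_K^{a'},\qquad-f_K^{b'},\qquad f_H^b,$$
with times $a<a'<b'\le b$.

**(T3)** Let $g\in H$ have an active marker $f_g^a$, let $t\le b$ be the time of its next touch, and put $P=P^{E,t-1}$. There is a test
$$-\eta f_H^a,\qquad f_g^a-f_g^t-\sum_{g'\in H}P_{gg'}f_{g'}^a,\qquad\sum_{g'\in H}(\eta+P_{gg'})f_{g'}^b,$$
with times $a,t,b$. If $f_g^t=0$ and $g\in S$, this test stops after its first term.

The nonempty initial segments of tests form a forest of depth at most four. Each segment is known to the adversary at the time of its last term. There are at most $GT+1$ epochs, so the forest has at most $J=15G(GT+1)$ nodes.

Every term with time $t$ is orthogonal to $y^1,\dots,y^{t-1}$. For the middle term of (T3), this holds because $I-P$ annihilates the vectors (6) for $r\le t-1$, and $f_g^t$ is a marker of time $t$. Every other term is a combination of markers of its own time.

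Let $\mathcal R$ consist of $0$ and the sums of all initial segments. Individual terms have entries of absolute value at most $3$, and vectors in $\mathcal R$ have entries of absolute value at most $4$. Define
$$\beta(y)=\max_{r\in\mathcal R}\langle r,y\rangle\ \ge0.$$

**Lemma B.3.** *If $g\in S$, then $\beta(p_g)=0$.*

*Proof.* Only epochs that contain $g$ matter. At the touch times of $g$, the value $\varphi(t)=\langle f_g^t,p_g\rangle\in\{\delta,0\}$ is nonincreasing. The terms of (T1) and (T2) that involve $g$ alternate in sign, start with a minus sign, and have nonincreasing magnitude. So all their partial sums are nonpositive on $p_g$.

Consider the (T3) test of a label $g_0$. Its first term is nonpositive on $p_g$. If the test continues, then $\langle f_{g_0}^a-f_{g_0}^t,p_g\rangle=0$, because either $g_0\neq g$ or both markers are active. The remaining partial sums are therefore
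$$-(\eta+P_{g_0g})\,\varphi(a)\qquad\text{and}\qquad-(\eta+P_{g_0g})\,(\varphi(a)-\varphi(b)).$$
Both are nonpositive, since $|P_{g_0g}|\le\eta$ by Lemma B.2(2). $\square$

**Lemma B.4.** *If $g\notin S$, then $\beta(y)\ge5\gamma\,(y(g)-\kappa/2)$ for every distribution $y$.*

*Proof.* Write $\beta=\beta(y)$. For an epoch $E=(H,a,b)$, put
$$\pi^E=\big(\langle f_{g'}^a-f_{g'}^b,y\rangle\big)_{g'\in H},\qquad\psi_E=\beta+\langle\mathbb 1,\pi^E\rangle .$$
Test (T1) with $\chi=\mathbb 1$ gives $\psi_E\ge0$. With $\chi$ and $-\chi$ it gives $|\langle\chi,\pi^E\rangle|\le\psi_E+\beta$. Averaging the squares over $\chi$, we obtain
$$\|\pi^E\|\le\psi_E+\beta.$$

Let $\mathcal E$ be the set of epochs that contain $g$ and start with an active marker of $g$. By Lemma B.2(1), they correspond one-to-one to the active markers of $g$, so $|\mathcal E|\le L$.

Since $g\notin S$, its (T3) test in each $E\in\mathcal E$ has all three terms. Their sum is $f_g^a-f_g^t-\sum_{g'}(\eta+P_{gg'})(f_{g'}^a-f_{g'}^b)$. Lemma B.2(2) and Cauchy–Schwarz now give
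$$\langle f_g^a-f_g^t,y\rangle\le\beta+\eta(\psi_E-\beta)+\eta(\psi_E+\beta)=\beta+2\eta\psi_E .$$
Summed over $\mathcal E$, the left side telescopes to $\langle f_g^0,y\rangle=\delta\,y(g)$. Thus
$$\delta\,y(g)\le L\beta+2\eta\sum_{E\in\mathcal E}\psi_E. \tag{7}$$

It remains to bound this sum. Let $\Psi_d$ be its part over groups of depth $d$. For any one group, the epochs in $\mathcal E$ form an initial segment of its epochs, so their values $\langle\mathbb 1,\pi^E\rangle$ telescope.

For the root, they sum to $\langle f_{\mathcal G}^0-f_{\mathcal G}^b,y\rangle$ for some time $b$. The vector $-f_{\mathcal G}^b$ is either zero or the first term of a (T1) test. So the sum is at most $\delta+\beta$, and $\Psi_0\le\delta+2L\beta$.

For any other group $K$ with an epoch in $\mathcal E$, they sum to $\langle f_K^{a'}-f_K^{b'},y\rangle$. By (T2), this is at most $\psi_E$, where $E$ is the epoch of the parent during which $K$ was created. That epoch contains $g$ and starts earlier, so it belongs to $\mathcal E$. By Lemma B.2(3), each $E$ arises from at most $\ell$ such groups. Since $\psi_E\ge0$,
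$$\Psi_{d+1}\le\ell\,\Psi_d+L\beta .$$

By induction, $\Psi_d\le(\ell+1)^d(\delta+2L\beta)$. Hence $\sum_{d\le D}\Psi_d\le W(\delta+2L\beta)$. Substituting in (7) and using $2\eta W=\kappa/2$ gives
$$\delta\,y(g)\le2L\beta+\kappa\delta/2.$$
The lemma follows because $\delta/(2L)=5\gamma$. $\square$

### B.4 PROOF OF LEMMA 3.7

We now make the vectors of $\mathcal R$ appear as rows, without changing any answer already given. Let $q$ be the least integer with $3J\sqrt{2T/q}\le\kappa\gamma$, so that $q\ge2J$. Index the rows by
$$[q^8]\times[q^4]\times[q^2]\times[q],$$
which gives $n_0=q^{15}$.

A *cylinder of depth $d$* is a set of rows obtained by fixing the first $d$ coordinates. For $d=1,2,3,4$ its size $s_d$ is $q^7,q^3,q,1$. So a cylinder of depth $d-1$ splits into $q\,s_d$ cylinders of depth $d$.

We assign a cylinder to each node of the forest, handling parents before children. Suppose a node $\nu$ of depth $d$ has last term $z_\nu$ with time $t$. Let $\Pi$ be the orthogonal projection onto the span of $x^1,\dots,x^{t-1}$. Consider the depth-$d$ cylinders $I$ inside the cylinder of the parent of $\nu$, or all depth-$1$ cylinders if $d=1$.

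Their indicators are orthogonal, so $\sum_I\|\Pi\mathbb 1_I\|^2\le Ts_d$. At least $q\,s_d/2$ of them are unassigned. We can therefore assign to $\nu$ a new cylinder $I_\nu$ with
$$\|\Pi\mathbb 1_{I_\nu}\|^2\le2T/q.$$

The current matrix is initially zero. At time $t$, add to it
$$\tfrac15\,(\mathbb 1_{I_\nu}-\Pi\mathbb 1_{I_\nu})\,z_\nu^\top$$
for every node $\nu$ of time $t$, and then answer query $t$ from the current matrix. The left factor is orthogonal to $x^1,\dots,x^{t-1}$, and the right factor is orthogonal to $y^1,\dots,y^{t-1}$. Hence the matrix $M$ obtained after time $T+1$ agrees with every answer. Up to time $T$, the construction depends on $S$ only through the membership queries.

By the choice of $q$, the matrix $5M$ is entrywise within $\kappa\gamma$ of $\sum_\nu\mathbb 1_{I_\nu}z_\nu^\top$. The set of rows of the latter matrix is exactly $\mathcal R$. Indeed, the assigned cylinders that contain a given row correspond to an initial segment of a test, possibly empty. Every such segment occurs, because neither the full row set nor an assigned cylinder is covered by the assigned cylinders one level below it.

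It follows that the entries of $M$ lie in $[-1,1]$, and that
$$|5\max(My)-\beta(y)|\le\kappa\gamma\quad\text{for every distribution }y.$$
Lemma B.3 now gives (a), and Lemma B.4 gives (b).

Finally, a membership query for $g$ is made only after $L$ touches of $g$ at times $1,\dots,T$. By Lemma B.2(4), the number of membership queries is at most
$$\frac{16(R+\ell)W^3\,T}{\kappa^2L}.$$
Since $D\le\sqrt{\ln G/\ln\ln G}$, both $\ln W$ and $\ln(R+\ell)$ are $O(\sqrt{\log G\,\log\log G})$. This proves (3). $\square$
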